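# The Approximability of the Least Core: A Classification for Sums of Local Games

Claude

*Autonomous unpublished manuscript*

## Extended Abstract

Suppose that some agents share a collection of facilities, and that the cost of each facility depends on a bounded number of them. They want to divide the total cost so that no group prefers to leave. When this is impossible, a penalty for leaving can still hold them together. For every fixed finite list of facility types, we determine whether the smallest such penalty, and a division that attains it, can be computed exactly, within a constant factor, or not even that, assuming P ≠ NP.

A *game* $(N,v)$ has at least two agents and a cost function $v:2^N\to\mathbb Q$ with $v(\emptyset)=0$. Write $x(S)=\sum_{i\in S}x_i$. An *allocation* is a vector $x$ with $x(N)=v(N)$. The *least core* is the set of optimal solutions to

$$z^*=\min\{e(x):x(N)=v(N)\},\qquad e(x)=\max_{S\ne\emptyset,N}\{x(S)-v(S)\}.\tag{LC}$$

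The *core* consists of the allocations with $e(x)\le0$. The *penalty* of the game is $z^+=\max\{z^*,0\}$, and an allocation is *$\rho$-approximate* if $e(x)\le\rho z^+$.

Schulz and Uhan (2007, 2010) proved that $z^*$ is hard to approximate for supermodular costs. For single-machine scheduling games they found that computing $z^*$ remains NP-hard, yet a least core allocation has a closed form. For general supermodular costs, the same formula is 2-approximate. So a good division of the costs can be easier to find than the penalty that supports it. We ask: "for which kinds of costs does this happen?"

Fix a finite set $\Gamma$ of games, whose agents we call *roles*. A *copy* of $(P,f)$ on $N$ is a game $S\mapsto f(\sigma^{-1}(S))$, where $\sigma:P\to N$ is any map. In particular, one agent may fill several roles, as when an agent owns several jobs. A *$\Gamma$-game* is a nonnegative rational combination of copies of games in $\Gamma$, plus an additive function. It is given as the list of its terms. The additive term only translates the allocations and has no effect on complexity.

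We call a game

- *balanced* if its core is nonempty;
- *splitting* if $v(S)+v(N\setminus S)\le v(N)$ for all $S$;
- *PS* if $D(S)=v(S)-v(N\setminus S)+v(N)$ is an additive function of $S$.

Submodular games are balanced (Shapley 1971), and supermodular games are splitting. PS games were introduced by Kar, Mitra and Mutuswami (2009), and include all games with only pairwise interactions. We say that $\Gamma$ is submodular, balanced, splitting or PS if all its members are. Each of these properties passes to all $\Gamma$-games.

**Theorem 1.** *Let $\Gamma$ be finite. If $\Gamma$ is submodular or PS, a least core allocation of a $\Gamma$-game can be found in polynomial time. Otherwise, there is $\varepsilon>0$ such that it is NP-hard to find an allocation with $e(x)\le z^*+\varepsilon|z^*|$, and NP-hard to estimate $z^*$ within $\varepsilon|z^*|$.*

The two tractable cases are known. The theorem says that there is no third case, even for an approximation scheme. Both algorithms need only a value oracle. So for any class of games closed under copies and nonnegative combinations, either one of them applies or the class contains a hard $\Gamma$ with at most two members.

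Next, we classify how closely an allocation can approach the smallest penalty.

**Theorem 2.** *Let $\Gamma$ be finite, with at most $k$ roles per game.*

1. *If $\Gamma$ is balanced or PS, a 1-approximate allocation can be found in polynomial time.*
2. *If $\Gamma$ is splitting but not PS, the Shapley value is $(1+\pi k)$-approximate and can be found in polynomial time. For some $\varepsilon>0$, finding a $(1+\varepsilon)$-approximate allocation is NP-hard.*
3. *If $\Gamma$ is not balanced, not splitting and not PS, then, unless P = NP, no polynomial-time algorithm finds a core allocation of every $\Gamma$-game that has one. Hence no approximation factor is achievable.*

The penalty itself obeys a different classification. Let $g_{\alpha,\beta}$ be the three-agent game in which singletons cost $\alpha$, pairs cost $\beta$, and the whole set costs $0$. Call $\Gamma$ *reversible* if both $g_{1,-1}$ and $g_{-1,1}$ are $\Gamma$-games.

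**Theorem 3.** *Let $\Gamma$ be finite.*

1. *If $\Gamma$ is balanced, then $z^+=0$ for all $\Gamma$-games.*
2. *If $\Gamma$ is splitting but not balanced, one can test whether $z^+=0$ in polynomial time, but approximating $z^+$ within some factor $1+\varepsilon$ is NP-hard. If $\Gamma$ is not reversible, there is a constant-factor approximation algorithm. If it is reversible, every constant factor is NP-hard.*
3. *If $\Gamma$ is neither balanced nor splitting, deciding whether $z^+=0$, that is, whether the core is nonempty, is coNP-hard.*

We do not determine the best constants in these theorems. As an application, we show that the closed form for scheduling games depends on their special structure. When agents may own several jobs, release dates rule out an approximation scheme for the allocation unless P = NP, even for unit jobs on one machine.

Earlier hardness results concern particular representations. The closest are those of Deng and Papadimitriou (1994), who showed that core nonemptiness is hard for signed graph games, although the Shapley value is their prenucleolus. Other examples are spanning tree games (Faigle, Kern and Paulusma 2000), marginal contribution nets (Ieong and Shoham 2005; Greco et al. 2011) and $k$-additive games (Grabisch and Tiwary 2026). For arbitrary supermodular costs, Schulz and Uhan (2013) approximate $z^*$ within $3+\varepsilon$.

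The idea of fixing $\Gamma$ comes from constraint satisfaction (Schaefer 1978; Khanna et al. 2001; Cohen et al. 2006; Fulla, Uppman and Živný 2018). That theory classifies the problem of finding the most dissatisfied coalition. As scheduling games show, this does not settle the complexity of finding an allocation. In our reductions, the hard quantity can be read from the cost shares themselves.

## 1 Preliminaries

The *slack* of $S$ under $x$ is $v(S)-x(S)$, so $-z^*$ is the largest achievable minimum slack over $S\ne\emptyset,N$. Call a random coalition *even* if it contains every agent with the same probability $p$. For such a coalition,

$$\mathbb E\,x(S)=p\,v(N)\quad\text{for every allocation }x.\tag{1}$$

The *dual* of $v$ is the game $S\mapsto v(N\setminus S)-v(N)$. Its slack at $S$ under $-x$ equals the slack of $v$ at $N\setminus S$ under $x$. Dualizing $\Gamma$ therefore preserves all our problems. It also preserves the properties defined above, and it exchanges $g_{\alpha,\beta}$ and $g_{\beta,\alpha}$.

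We use an agent's name for the 0–1 indicator of its membership in $S$. The *arc* $(u\to w)$ is the game $u(1-w)$. For a partition $(A,B,C)$ of $N$, with empty parts allowed, define the *defect*

$$\tau=v(N)-v(A\cup B)-v(A\cup C)-v(B\cup C)+v(A)+v(B)+v(C).$$

Since $\tau=D(A)+D(B)-D(A\cup B)$, a game is PS exactly when all its defects vanish.

**Lemma 1.**

1. *If a $\Gamma$-game has a defect $\tau$, then $g_{\alpha,\beta}$ is a $\Gamma$-game for some $\alpha,\beta$ with $\alpha-\beta=2\tau$.*
2. *If $\Gamma$ is not splitting, a rational combination of arcs is a $\Gamma$-game whenever the total coefficient on each unordered pair of agents is nonnegative.*

*Proof.* For part 1, sum the six copies that send $A,B,C$ to three distinct agents, and subtract a multiple of $|S|$ so that the whole set costs $0$. The result is some $g_{\alpha,\beta}$. Its defect at the partition into singletons is $3(\alpha-\beta)=6\tau$.

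For part 2, a violation of the splitting inequality gives a two-agent copy with $v(\{u\})+v(\{w\})-v(\{u,w\})>0$. This quantity determines a two-agent game up to an additive function, and it equals $1$ for each of the two arcs. ∎

Whenever $\Gamma$ is not PS, we fix a $\Gamma$-game $g=g_{\alpha,\beta}$ with $\alpha\ne\beta$. By duality, we may assume that $\alpha<\beta$.

The next gadget rewards cutting an edge $ij$ when two control agents $t,b$ are in the state $(1,0)$.

**Lemma 2.** *Suppose $\Gamma$ is neither splitting nor submodular. Then there are a game $\omega(i,j,t,b)$ and a constant $c$ such that:*

1. *$\omega$ is a $\Gamma$-game plus a signed combination of arcs on pairs other than $\{i,j\}$;*
2. *$\omega(i,j,1,0)=-[i\ne j]$ and $\omega(i,j,0,1)=c\,[i\ne j]$;*
3. *$\omega$ vanishes on all singletons and on the whole set.*

*If $\Gamma$ is not PS, we can take $c\ge0$.*

*Proof.* For a game $F(i,j,t,b)$, let $p$ and $q$ be the coefficients of the monomial $ij$ in $F(i,j,1,0)$ and $F(i,j,0,1)$. Take $f\in\Gamma$ and sets with $f(A)+f(B)<f(A\cup B)+f(A\cap B)$. Send $A\setminus B$ to $i$, $B\setminus A$ to $j$, $A\cap B$ to $t$, and the remaining roles to $b$. This gives a copy $F$ with $p>0$.

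If $\Gamma$ is not PS and $q>0$, we modify $F$ as follows. The game $g(i,j,t)$ has $p-q=3(\alpha-\beta)\neq0$. After adding a small multiple of it and exchanging $t$ with $b$, where necessary, we have $p>q>0$. Adding $q\,(i\to j)$ then turns $(p,q)$ into $(p-q,0)$.

Scale so that $p=2$, and put $c=-q/2$. Subtract an additive function so that the whole set costs $0$. Both identities in part 2 now hold up to affine functions of $i,j$. The arcs $(t\to b),(i\to b),(j\to b)$ restrict to $1,i,j$ in state $(1,0)$ and vanish in state $(0,1)$. The arcs $(b\to t),(i\to t),(j\to t)$ do the reverse. We use them to cancel the affine terms.

Finally, consider

$$d_i=(i\to t)+(b\to i)-(b\to t)=[t=b\ne i].\tag{2}$$

Subtracting multiples of $d_i$ and $d_j$ makes the values at $\{i\}$ and $\{j\}$ zero. This changes nothing when $t\ne b$ or on the whole set. The values at $\{t\}$ and $\{b\}$ are zero by part 2. ∎

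We write $R=\max|\omega|$. For a graph $G=(V,E)$, let $\operatorname{cut}(U)$ be the number of edges leaving $U$, and let $\operatorname{mc}(G)$ be its maximum. We use the following fact: there is $\gamma>0$ such that estimating $\operatorname{mc}(G)$ within $\gamma n$ is NP-hard for cubic graphs on $n$ vertices (Berman and Karpinski 1999; Alimonti and Kann 2000). All constants below may depend on $\Gamma$.

## 2 Computational complexity

### Splitting games

**Proposition 1.** *If $\Gamma$ is splitting and not PS, both hardness claims of Theorem 1 hold, even for games with $z^*>0$ and polynomially bounded integer weights.*

*Proof.* Since $g$ is splitting, $\alpha+\beta\le0$. Hence $\alpha<0$ and $\beta-2\alpha>0$. The game $g$ is minimized exactly at the singletons, with a gap of $\Delta=\min\{-\alpha,\beta-\alpha\}>0$.

Given a cubic graph, take agents $t_1,t_2,t_3$, and agents $i,i'$ for each $i\in V$. For a large integer constant $M$, let

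$$v=M\Big(n\,g(t_1,t_2,t_3)+\sum_{i\in V}g(i,i',t_3)\Big)+\sum_{ij\in E}\big(g(t_1,i,j)+g(t_1,i',j')\big).$$

Then $v(N)=0$, and a constant multiple of $v$ has integer weights of size $O(n)$.

Call a coalition *regular* if it meets each triple in the first bracket exactly once. The regular coalitions are $\{t_3\}$ and the sets $\{t_a\}\cup U\cup\{i':i\notin U\}$ with $a\in\{1,2\}$ and $U\subseteq V$. With $C=2nM\alpha$, their costs for $a=1,2,3$ are, respectively,

$$C+\alpha|E|+(2\beta-\alpha)\operatorname{cut}(U),\qquad C+\beta|E|-(\beta-2\alpha)\operatorname{cut}(U),\qquad C.$$

So the cheapest regular coalition containing $t_a$ costs $C+A_a$, where

$$A_1=\alpha|E|+\min\{0,2\beta-\alpha\}\operatorname{mc}(G),\quad A_2=\beta|E|-(\beta-2\alpha)\operatorname{mc}(G),\quad A_3=0.$$

Let $\bar A$ be the mean of $A_1,A_2,A_3$, and let $\lambda=C+\bar A$. Define $x^*$ by charging $A_a-\bar A$ to $t_a$ and $0$ to everyone else. Every regular coalition has slack at least $\lambda$.

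The same holds for the other coalitions when $M$ is large. If $S$ does not meet $\{t_1,t_2,t_3\}$ exactly once, its slack is at least $\lambda+Mn\Delta-O(n)$, with an implied constant independent of $M$. Otherwise, we can make $S$ regular by repairing the pairs $i,i'$ one at a time. Each repair saves at least $M\Delta$ in the first term, changes the second sum by $O(1)$, and preserves $x^*(S)$.

Now choose $a\in\{1,2,3\}$ uniformly and take a cheapest regular coalition containing $t_a$. If $a\neq 3$, replace $U$ by $V\setminus U$ with probability $1/2$. Every agent is present with probability $1/3$. By (1), the expected slack is $\lambda$ under every allocation. Thus $z^*=-\lambda$, which is positive and $O(n)$. It is an affine function of $\operatorname{mc}(G)$ with a constant positive slope, so estimating it within $\varepsilon z^*$ is NP-hard for small $\varepsilon$.

Suppose that $e(x)\le z^*+\zeta$. The three expected slacks conditional on $a$ are at least $\lambda-\zeta$ and have mean $\lambda$. So they differ by at most $3\zeta$. For both $a=1$ and $a=2$, each $i$ and $i'$ is present with probability $1/2$. Therefore $x_{t_1}-x_{t_2}$ is within $3\zeta$ of

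$$A_1-A_2=(\alpha-\beta)|E|+\min\{\beta-2\alpha,\,3(\beta-\alpha)\}\operatorname{mc}(G).$$

The coefficient of $\operatorname{mc}(G)$ is positive. For $\zeta=\varepsilon z^*$ and small $\varepsilon$, this determines $\operatorname{mc}(G)$ within $\gamma n$. ∎

### Games that are not splitting

Here all $\Gamma$-games may have core allocations that are easy to find. So the hardness must come from maximizing a positive minimum slack.

**Proposition 2.** *If $\Gamma$ is not splitting, not submodular and not PS, both hardness claims of Theorem 1 hold, even for games with $z^*<0$.*

*Proof.* Adding all six arcs on three agents raises $\alpha$ and $\beta$ equally, so we may assume that $0<\alpha<\beta$. Fix an integer $L\ge\max\{6,6/\gamma\}$ so large that, with $\kappa=1-3/L$,

$$\eta:=\kappa\min\{3/2,\ \beta/\alpha\}>1.$$

Given a cubic graph, the agents are $V$, a set $B$ of size $m=Ln$, and one more agent $t$. For a coalition $S$, write $U=S\cap V$, $u=|U|$ and $s=|S\cap B|$.

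*The background game.* The sum of $g$ over all three-element subsets of $B$ is

$$\psi(s)=\tfrac12s(m-s)\big(\alpha(m-s-1)+\beta(s-1)\big).$$

We have $\psi(m-1)/\psi(1)=\beta/\alpha$. For $2\le s\le m-2$, we have $\psi(s)/\psi(1)\ge2(m-2)/(m-1)\ge3/2$. Define

$$\Phi=\sum_{i\in V}(i\to t)+\frac1m\sum_{b\in B}\Big(2\sum_{i\in V}(b\to i)+n\,(b\to t)+(t\to b)\Big)+\kappa\frac{\psi(s)}{\psi(1)}.$$

Explicitly,

$$\Phi(S)=\kappa\frac{\psi(s)}{\psi(1)}+\begin{cases}u+\frac sm\big(2(n-u)+n\big)&\text{if }t\notin S,\\[2pt] \frac{2s}m(n-u)+\frac{m-s}m&\text{if }t\in S.\end{cases}\tag{3}$$

Call the singletons and the sets $\{t\}\cup U$ *special*. Then $\Phi=1$ on all special coalitions. Every other $S\ne\emptyset,N$ has $\Phi(S)\ge\eta$:

- If $2\le s\le m-1$, this follows from the bounds on $\psi$.
- If $s=1$, then $\Phi(S)\ge\kappa+(m-1)/m\geq 3\kappa/2$.
- If $s\in\{0,m\}$, then $\Phi(S)\ge2$.

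*The perturbation.* For a small rational constant $\xi>0$, let

$$v=\Phi+\xi\Omega,\qquad\Omega=\frac1m\sum_{b\in B}\sum_{ij\in E}\omega(i,j,t,b).$$

The signed arcs in $\xi\Omega$ have total absolute weight $O(\xi)$ on each pair $\{i,t\}$, $O(\xi/m)$ on each $\{i,b\}$, and $O(\xi n/m)$ on each $\{t,b\}$. For small $\xi$ the arcs of $\Phi$ dominate them, so $v$ is a $\Gamma$-game by Lemma 1. We also require that

$$\big(1-(3R+2)\xi\big)\eta\ge1.\tag{4}$$

By Lemma 2, $v(N)=0$, every singleton costs $1$, and $v(\{t\}\cup U)=1-\xi\operatorname{cut}(U)$.

*Solving (LC).* Put

$$\delta=\max_{U\subseteq V}\frac{\xi\operatorname{cut}(U)}{m+n+1-|U|}\le\frac{3\xi n}{2m}<1,$$

and let $U^*$ attain the maximum. Define $x^*$ by charging $\delta$ to each agent in $V\cup B$ and $-(m+n)\delta$ to $t$. The singletons of $V\cup B$ have slack $1-\delta$. The set $\{t\}\cup U$ has slack $1-\xi\operatorname{cut}(U)+(m+n-u)\delta\ge1-\delta$, with equality at $U^*$.

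Let $S\ne\emptyset,N$ be a coalition that is not special. We use (3), together with the fact that $\omega$ vanishes when its four arguments agree.

If $t\notin S$, then $\Phi(S)\ge u+ns/m$. Hence

$$|\Omega(S)|\le R\Big(3u+\frac{3ns}{2m}\Big)\le3R\,\Phi(S),\qquad x^*(S)=\delta(u+s)\le2\xi\,\Phi(S).$$

By (4), the slack is at least $1$.

If $t\in S$, the terms of $\Omega$ with $b\in S$ contribute at least $-3R(n-u)s/m\ge-3R\,\Phi(S)$. The remaining terms contribute $-\operatorname{cut}(U)(m-s)/m$, and

$$\xi\operatorname{cut}(U)\frac{m-s}m\le\delta(m+n+1-u)\frac{m-s}m\le\delta(m-s+n+1-u)=\delta-x^*(S).$$

So the slack is at least $(1-3R\xi)\Phi(S)-\delta\ge1-\delta$.

Partition $N$ into $\{t\}\cup U^*$ and singletons. Under $x^*$, every part has slack exactly $1-\delta$. The total slack of a partition does not depend on the allocation. Hence $z^*=-(1-\delta)$.

*Reading off the cut.* Suppose that $e(x)\le z^*+\varepsilon|z^*|$. Then each part of the partition has slack at least $1-\delta-\varepsilon$. There are $m$ parts inside $B$ and at most $n+1\le m$ other parts. So the mean slack of the parts in $B$, which is $1-x(B)/m$, is within $\varepsilon$ of $1-\delta$.

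Thus either $x$ or an estimate of $z^*$ gives a number $\hat\delta$ with $|\hat\delta-\delta|\le\varepsilon$. Since

$$\frac{m}{m+n+1}\operatorname{mc}(G)\le\frac{m\delta}\xi\le\operatorname{mc}(G),$$

the number $m\hat\delta/\xi$ is within $(3/L+\varepsilon L/\xi)n$ of $\operatorname{mc}(G)$. This error is at most $\gamma n$ when $\varepsilon\le\gamma\xi/(2L)$. ∎

### The core

**Proposition 3.** *If $\Gamma$ is neither balanced nor splitting, core nonemptiness is coNP-hard for $\Gamma$-games. If, in addition, $\Gamma$ is not PS, then a polynomial-time algorithm that finds a core allocation whenever one exists implies P = NP.*

*Proof.* We first build a fixed game that is only just balanced. Take $(P,f)\in\Gamma$ with an empty core, and let $K(S)=|S|\,|P\setminus S|$ be the sum of all arcs on $P$. The least $\theta$ for which $f+\theta K$ is balanced is the value of a linear program, and it is positive and rational. Subtract a core allocation from $f+\theta K$ to obtain a game $H\ge0$ with $H(P)=0$.

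A normalized optimal dual solution of this program is the distribution of an even random coalition $T\ne\emptyset,P$. By complementary slackness, $H(T)=0$ always. Choose $t,b\in P$ that are separated by a set in the support. Since $T$ is even, the states $(t,b)=(1,0)$ and $(0,1)$ have the same positive probability.

From a Boolean formula one can construct a multigraph $G$ and an integer $\ell$ with $\operatorname{mc}(G)\le\ell$, where equality holds exactly when the formula is satisfiable. To do so, reduce to not-all-equal 3-SAT, join each pair of complementary literals, and put a triangle on each clause. Then $\ell$ is the number of variables plus twice the number of clauses.

Apply this to two formulas $\varphi_1,\varphi_2$, obtaining $G_a=(V_a,E_a)$ and $\ell_a$ on disjoint new vertex sets. Let $V=V_1\cup V_2$ and $n=|V|$. Lemma 2 applies, because submodular games are balanced. Put $c'=1+\max\{0,-c\}$. On $N=P\cup V$, define $v=H+\Psi$, where

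$$\Psi=\frac\theta n\sum_{i\in V}d_i+\xi\Big(\sum_{ij\in E_1}\omega(i,j,t,b)+\sum_{ij\in E_2}\omega(i,j,b,t)+c'(\ell_1-\tfrac12)(t\to b)+c'(\ell_2-\tfrac12)(b\to t)\Big).$$

Here $\xi$ is a sufficiently small constant divided by $n(|E_1|+|E_2|)$. By (2), the terms $\theta K$ and $\frac\theta n\sum_i d_i$ together put arc weight $\theta$ on $\{t,b\}$, and weight $\theta/n$ on each $\{i,t\}$ and $\{i,b\}$. These weights dominate the signed arcs, so $v$ is a $\Gamma$-game. Also, $v(N)=0$.

Suppose that $t=b$. If all of $V$ agrees with $t$, then $\Psi=0$. Otherwise, $\Psi\ge\theta/n-\xi R(|E_1|+|E_2|)\ge0$.

In state $(1,0)$, with $U=S\cap V$,

$$\Psi=\xi\big(c'(\ell_1-\tfrac12)-\operatorname{cut}_{G_1}(U)+c\operatorname{cut}_{G_2}(U)\big).$$

In state $(0,1)$, the indices $1$ and $2$ are exchanged. Assume from now on that $c\ge0$ or $\varphi_1=\varphi_2$. The minima of $\Psi$ in these two states are then

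$$\mu_a=\xi c'\big(\ell_a-\tfrac12-\operatorname{mc}(G_a)\big),\qquad a=1,2.$$

So $\mu_a=-\xi c'/2$ if $\varphi_a$ is satisfiable, and $\mu_a\ge\xi c'/2$ otherwise. If $\mu_1+\mu_2\ge0$, then charging $\mu_1$ to $t$, $-\mu_1$ to $b$ and $0$ to everyone else gives a core allocation.

Conversely, let $x$ be in the core. Extend $T$ to a random coalition $S$ as follows. If $t=b$, let all of $V$ agree with $t$. Otherwise, add a set $U$ that minimizes $\Psi$ in that state, or its complement in $V$, with equal probability. Then $S$ is even, so $\mathbb E\,x(S)=0$ by (1).

Let $y_1$ and $y_2$ be the conditional expectations of $x(S)$ in states $(1,0)$ and $(0,1)$. The core inequalities give $y_a\le\mu_a$. They also give $x(S)\le0$ when $t=b$, and so $y_1+y_2\ge0$. Therefore

$$-\mu_2\le y_1\le\mu_1,\qquad\text{where }\ y_1=\mathbb E[x(T)\mid t\in T,\ b\notin T]+\tfrac12x(V).\tag{5}$$

It follows that the core is nonempty exactly when the two formulas are not both satisfiable. Taking $\varphi_1=\varphi_2$ proves the first claim.

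If $\Gamma$ is not PS, take $c\ge0$, so that the formulas may differ. We use the self-reduction of Selman (1979). Given $\varphi$, let $\varphi_1$ and $\varphi_2$ result from the two settings of one variable. Run the assumed algorithm on $v$ up to its time bound, and compute $y_1$ from its output using (5). Keep $\varphi_1$ if $y_1<0$. Keep $\varphi_2$ otherwise, or if there is no output.

If exactly one of the formulas is satisfiable, the core is nonempty, and (5) shows that we keep that one. If both or neither are satisfiable, the choice does not matter. Repeating this for every variable decides whether $\varphi$ is satisfiable. ∎

### Reversible games

**Proposition 4.** *If $\Gamma$ is reversible, approximating $z^+$ within any constant factor is NP-hard.*

*Proof.* Encode coalitions by vectors $y\in\{-1,1\}^N$. Up to an additive function, $1+y_iy_jy_l$ equals $\frac43g_{1,-1}(i,j,l)$. So if $p$ is a sum of $m$ terms $\pm y_iy_jy_l$, each on three distinct agents, then $v(S)=p(S)-p(\emptyset)$ is a $\Gamma$-game.

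Since $p$ is odd, $\max p=\|p\|_\infty$. By Håstad (2001), for every $\delta\in(0,1/2)$ it is NP-hard to distinguish $\|p\|_\infty\ge(1-\delta)m$ from $\|p\|_\infty\le\delta m$. So it suffices to show that $\|p\|_\infty/4\le z^+\le2\|p\|_\infty$.

For the upper bound, charge all of $v(N)=-2p(\emptyset)$ to one agent. Then $x(S)-v(S)=\pm p(\emptyset)-p(S)$.

For the lower bound, let $q=v-x$ be the slack function of an optimal allocation. It is odd, so $\|q\|_\infty=z^+$, and it equals $p$ plus a linear form in $y$. Being multilinear, $q$ is bounded in absolute value by $z^+$ on $[-1,1]^N$. Hence $\frac34|p(y)|=|q(y)-2q(y/2)|\le3z^+$. ∎

## 3 Algorithms

We first record the exact algorithms, which are known or immediate.

If $v$ is submodular, (LC) can be solved in polynomial time (Faigle, Kern and Kuipers 2001; see Maggiorano, Sosso and Stauffer 2025 for a combinatorial algorithm).

If $v$ is PS, let $\bar x_i=D(\{i\})/2$. This is an allocation, and its slack is

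$$\tilde v(S)=\tfrac12\big(v(S)+v(N\setminus S)-v(N)\big).\tag{6}$$

Under any allocation, the slacks of $S$ and $N\setminus S$ have mean $\tilde v(S)$. So $\bar x$ is in the least core. On scheduling games it is the allocation of Schulz and Uhan.

For general $\Gamma$, fix a least core allocation of each member. Charge every agent the weighted shares of the roles it fills, plus its additive cost, treating additive copies as part of the additive term. If $W$ is the total weight of the non-additive copies, this allocation satisfies

$$e(x)\le ZW,\qquad Z=\max_{f\in\Gamma}z^+(f).\tag{7}$$

When $\Gamma$ is balanced, it is a core allocation.

**Proposition 5.** *If $\Gamma$ is splitting and its games have at most $k$ roles, the Shapley value $\phi(v)$ of a $\Gamma$-game is $(1+\pi k)$-approximate and computable in polynomial time.*

*Proof.* The Shapley value is linear and ignores null agents, so it can be computed term by term.

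Let $x^*$ be a least core allocation, and let $q=v-x^*$. Then $q\ge-z^+$. The splitting inequality gives $q(S)\le-q(N\setminus S)\le z^+$.

Fix $S$. Let $F(a,b)$ be the multilinear extension of $q$, evaluated with the coordinates in $S$ equal to $a$ and the others equal to $b$. Then $F$ has degree at most $k$, and $|F|\le z^+$ on $[0,1]^2$. Bernstein's inequality says that a polynomial of degree at most $k$ bounded in absolute value by $1$ on $[0,1]$ has derivative at most $k/\sqrt{t(1-t)}$ in absolute value at $t$. The diagonal formula of Owen (1972) now gives

$$\phi(q)(S)=\int_0^1\partial_aF(t,t)\,dt\le\int_0^1\frac{kz^+}{\sqrt{t(1-t)}}\,dt=\pi kz^+.$$

Thus $\phi(v)(S)-v(S)=\phi(q)(S)-q(S)\le(1+\pi k)z^+$. ∎

**Proposition 6.** *If $\Gamma$ is splitting and not reversible, $z^+$ has a constant-factor approximation algorithm.*

*Proof.* For $j=2,3$, let $Q_j(v)=v(N)/j-\mathbb E\,v(S)$, where $S$ contains each agent independently with probability $1/j$. By (1), $Q_j(v)\le z^+$. Each $Q_j$ is linear, vanishes on additive games, and can be computed term by term.

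Let $h$ be a copy of a member of $\Gamma$. Since $h$ is splitting, $Q_2(h)\ge0$. Equality holds exactly when $h$ is *constant-sum*, meaning that $h(S)+h(N\setminus S)=h(N)$ for all $S$.

If $h$ is constant-sum and has a defect $\tau$, the construction in Lemma 1 yields a constant-sum game, which must be $g_{\tau,-\tau}$. Since $\Gamma$ is not reversible, all nonzero defects of constant-sum copies have the same sign. Dualizing negates defects, so we may assume that this sign is negative.

For constant-sum $h$, we have $\tau=2\big(h(A)+h(B)+h(C)-h(N)\big)$. So $Q_3(h)=-\mathbb E\tau/6$ for a uniformly random partition $(A,B,C)$. If all defects vanish, then $h=D/2$ is additive. Hence $Q_3(h)>0$ for every non-additive constant-sum copy.

Up to renaming and null agents, there are only finitely many copies. So there are constants $\vartheta\in(0,1)$ and $q_0>0$ such that $Q=(1-\vartheta)Q_2+\vartheta Q_3$ is at least $q_0$ on every non-additive copy. With (7), we obtain

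$$Q(v)\le z^+\le ZW\le(Z/q_0)\,Q(v).\qquad∎$$

*Proof of Theorem 1.* The tractable cases were given above. Otherwise, Proposition 1 applies if $\Gamma$ is splitting, and Proposition 2 applies if it is not. ∎

*Proof of Theorem 2.* Part 1 follows from (6) and (7), part 2 from Propositions 5 and 1, and part 3 from Proposition 3. ∎

*Proof of Theorem 3.* Part 1 follows from (7), and part 3 from Proposition 3.

For part 2, consider a core allocation of a splitting game. Complementary coalitions have nonnegative slacks with a nonpositive sum, so all slacks vanish. Thus $z^+=0$ exactly when $v$ is additive. This can be tested by expanding $v$ as a multilinear polynomial of bounded degree.

If $\Gamma$ is not PS, Proposition 1 gives hardness within $1+\varepsilon$. If $\Gamma$ is PS but not balanced, it has a non-additive member $f$. By (6), $\tilde f(S)<0$ for some $S$, so $-[u\ne w]$ is a $\Gamma$-game. Hence so is $v=-\operatorname{cut}$, and (6) gives $z^*=\operatorname{mc}(G)$. This is essentially the reduction of Schulz and Uhan. The remaining claims are Propositions 6 and 4. ∎

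We can also classify the exact computation of $z^*$, including negative values.

**Corollary 1.** *Let $\Gamma$ be finite. The value $z^*$ is computable in polynomial time if $\Gamma$ is submodular. The same holds if $\Gamma$ is PS and, for each $f\in\Gamma$, the function $\tilde f$ is nonnegative and its zeros are closed under set difference. In all other cases, computing $z^*$ is NP-hard.*

*Proof.* By Theorem 1 and the algorithm for submodular games, only the case where $\Gamma$ is PS remains. By (6), the problem is then to minimize a nonnegative combination of copies of the functions $\tilde f$ over $S\ne\emptyset,N$. These functions are invariant under complementation and vanish at $\emptyset$.

For such functions, Fulla, Uppman and Živný (2018, Theorem 21) show that the problem is polynomial if they are all submodular, or if some $a\ge1$ satisfies $\tilde f(A\setminus B)\le a(\tilde f(A)+\tilde f(B))$ for all $f,A,B$. Otherwise, it is NP-hard. For finite $\Gamma$, the second condition is the one stated. ∎

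## 4 Scheduling games

Let each agent own a set of jobs, and let $v(S)$ be the optimal cost of scheduling the jobs owned by $S$. For the sum of weighted completion times on one machine, Smith's rule expresses this cost as the sum of $w_jp_j$ over jobs and of $\min\{w_ip_j,w_jp_i\}$ over pairs of jobs. So the game is PS, which explains its closed-form allocation. Small changes to the model remove this property.

**Corollary 2.** *Suppose that agents may own several jobs. In each of the following settings there is $\varepsilon>0$ for which finding a $(1+\varepsilon)$-approximate allocation is NP-hard, even on instances with supermodular costs.*

1. *There is one machine, jobs have unit length and integer release dates, and the cost is $\sum_jC_j$.*
2. *Jobs have unit length, and each must run on a specified machine, with the number of machines part of the input. The cost is $\sum_jh(C_j)$ for a fixed nondecreasing, non-affine function $h:\{1,2,\dots\}\to\mathbb Q$.*

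*In the second setting, if $h$ is instead nondecreasing and affine, a least core allocation can be found in polynomial time.*

*Proof.* For part 1, take jobs $a,b,c$ released at times $0,0,1$. Their minimum total waiting time is the game $f=ab+abc$, which is supermodular and has a defect equal to $1$. Apply Proposition 1 to $\Gamma=\{f\}$.

Represent each unit of weight by a separate block of three jobs, owned as the copy prescribes. Shift consecutive blocks by three time units. Every subset of a block has an optimal schedule within its own three units, so the blocks do not interact. The resulting scheduling game has polynomial size and equals the $\Gamma$-game up to an additive function.

For part 2, let $k\ge3$ be the least integer such that $h$ is not affine on $\{1,\dots,k\}$. A machine with $k$ jobs gives the supermodular game $f(S)=\sum_{j\le|S|}h(j)$. This is a quadratic in $|S|$ plus a nonzero multiple of $[|S|=k]$. So it has a nonzero defect at every partition into three nonempty parts. Apply Proposition 1, with one machine for each unit of weight.

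If $h$ is affine, the game has only pairwise interactions and is PS. ∎
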